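# Subquadratic Overparameterization in Additive-Error Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a third-order tensor $T$ that is close to a sum of $r$ rank-one terms, how many terms does a polynomial-time algorithm need in order to fit it? Without assumptions that make the terms identifiable, known algorithms use about $r^2$. The same count appears in the guarantee of Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) for alternating least squares.

We show that for additive-error approximation the exponent can be lowered to any number above $2\omega/3$, where $\omega$ is the exponent of matrix multiplication. Our deterministic algorithm outputs $O((r/\varepsilon^2)^{1.581})$ terms. Its Frobenius error exceeds that of any rank-$r$ decomposition with weight vector $\lambda$ by at most $\varepsilon\|\lambda\|_2$. In particular, it comes within $\varepsilon\|T\|_F$ of the best nonnegative rank-$r$ fit. The same method approximates every third-order tensor to spectral-norm error $\delta\|T\|_F$ with $O(\delta^{-3.162})$ terms, where singular value truncation uses $O(\delta^{-4})$.

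Assuming the tensor PCA conjecture, the first guarantee cannot be achieved in polynomial time with $r^{\chi}\,\mathrm{poly}(1/\varepsilon)$ terms for any $\chi<4/3$. Under that conjecture, our exponent is optimal if $\omega=2$. The algorithm rounds a semidefinite relaxation to a linear image of the matrix multiplication tensor, without finding any of the underlying components.

## 1 Introduction

Overparameterization is a standard way around a hard fitting problem. When the best model of a given size cannot be found efficiently, one asks for a larger model that fits about as well. The basic quantitative question is how much larger it has to be.

In tensor decomposition, the input $T\in\mathbb R^{n\times n\times n}$ is compared with an unknown tensor

$$T^*=\sum_{i=1}^r\lambda_i\,a_i\otimes b_i\otimes c_i,\qquad \|a_i\|=\|b_i\|=\|c_i\|=1. \tag{1}$$

We want $\widehat T=\sum_{j=1}^k x_j\otimes y_j\otimes z_j$ that fits $T$ nearly as well as $T^*$ does. If the factors are well conditioned and the noise is very small, simultaneous diagonalization achieves $k=r$ [LRA93]. For general factors, or for noise comparable to the signal, the known polynomial-time guarantees have $k$ of order $r^2$ [BCV14, SWZ19].

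The reason for this number is simple. Linear algebra finds $r$-dimensional subspaces for two of the modes, and their tensor product has dimension $r^2$. Arvanitakis, Srinivas and Vijayaraghavan [ASV25] proved that, for mildly conditioned factors, a parallel form of alternating least squares (ALS) finds a spanning set for this product from a random start with $k=O(r^2)$. They pointed out that even the best known polynomial-time algorithms need quadratic rank, and they expected an improvement to be difficult. We take up the question behind that remark.

**Question.** *Can a polynomial-time algorithm compete with a rank-$r$ decomposition using $r^{2-\Omega(1)}$ terms, with no identifiability assumption and with arbitrary noise?*

For additive error the answer is yes. We prove the following for third-order tensors.

- A deterministic polynomial-time algorithm outputs $k=O((r/\varepsilon^2)^{1.581})$ terms such that, for every $T^*$ as in (1),
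$$\|T-\widehat T\|_F\le\|T-T^*\|_F+\varepsilon\|\lambda\|_2. \tag{2}$$
The exponent can be any constant above $2\omega/3$. Strassen's algorithm [Str69] already gives $1.872$.

- Every tensor $T$ can be approximated in polynomial time to spectral-norm error $\delta\|T\|_F$ with $O(\delta^{-3.162})$ terms.

- Under the tensor PCA conjecture, no polynomial-time algorithm achieves (2) with $r^\chi\,\mathrm{poly}(1/\varepsilon)$ terms for $\chi<4/3$. The best exponent then lies in $[4/3,\,2\omega/3]$, which is a single point if $\omega=2$.

The quantity $\|\lambda\|_2$ is $O(\|T^*\|_F)$ unless the terms of (1) largely cancel. There is no cancellation in a nonnegative decomposition, such as that of a mixture of product distributions, however correlated or overcomplete its factors are. Cancellation is also bounded if just one factor matrix is well conditioned.

Our rank is subquadratic for $\varepsilon\ge r^{-0.13}$. For exact decomposition, or for decompositions with heavy cancellation, we do not improve on $r^2$. Appendix C.2 describes an obstacle to doing so.

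The usual way to round a relaxation of tensor decomposition is to extract approximate components from it. We avoid that step. We approximate the relaxed solution by a sum of about $r^2$ random rank-one tensors, each of which is only weakly correlated with it. We choose them with shared randomness, so that their sum has the form

$$\sum_{\alpha,\beta,\gamma=1}^p x_{\alpha\beta}\otimes y_{\alpha\gamma}\otimes z_{\beta\gamma},\qquad p\approx r^{2/3}.$$

This is the index pattern of a product of $p\times p$ matrices. A fast matrix multiplication identity therefore rewrites the sum exactly with about $p^\omega$ terms.

### 1.1 Related Work

**Overparameterized iterative algorithms.** Wang et al. [WWL+20] analyzed a variant of gradient descent with $k=O(r^{7.5}\log n)$, and [ASV25] obtained $k=O(r^2)$ for ALS. Whether such methods reach a global optimum from a random start with $k=o(r^2)$ was posed in [ASV26]; see also [ZTY+26]. Our algorithm uses semidefinite programming and does not settle that problem.

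**Approximation of arbitrary tensors.** Projection onto singular subspaces gives a constant-factor approximation with $r^2$ terms [BCV14]. Song, Woodruff and Zhong [SWZ19] obtain a factor $1+\varepsilon$ with $O((r/\varepsilon)^2)$ terms; see also [MWZ24]. These are the closest earlier results. Their error guarantees are relative, and they hold under arbitrary cancellation. To our knowledge, no exponent below $2$ was known in polynomial time even for constant additive error and exactly nonnegative decompositions.

For spectral-norm error $\delta\|T\|_F$, Fernandez de la Vega et al. [FKKV05] find $O(\delta^{-2})$ terms in time exponential in $\mathrm{poly}(1/\delta)$. Truncating two modes to their top $O(\delta^{-2})$ singular vectors takes polynomial time and gives $O(\delta^{-4})$ terms.

**Algorithms that recover components.** Algebraic methods [LRA93, Siv26] and sum-of-squares methods [BKS15, MSS16] achieve $k=r$ under conditions that make the components identifiable. We use a sum-of-squares relaxation of the nuclear norm of the kind studied by Barak and Moitra [BM16]. Our rounding theorem can be viewed as a version of Maurey's sampling lemma [Pis81] for pseudo-distributions, from which one cannot sample.

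**Sources of the techniques.** The exponent $2\omega/3$ appears in Strassen's bound on asymptotic tensor rank [Str88]. It also appears in the running time of the correlation search of Karppa, Kaski and Kohonen [KKK18], which builds on Valiant's [Val15]. Here fast matrix multiplication reduces the rank of the output for a single given tensor.

Sketching each contracted index with random signs goes back to [AMS99, DGGR02]. Treating the top eigenspace exactly and sketching the rest is the idea of Hutch++ [MMMW21]. Our factorization of the fourth moments is closely related to realignment in entanglement theory [CW03].

## 2 Algorithm, Results, and Preliminaries

Let $a,b,c$ be vectors of $n$ variables each. A *pseudo-measure* is a linear functional $\mathcal E$ on the polynomials of degree at most four in $(a,b,c)$ such that

$$\mathcal E[f^2]\ge0\quad(\deg f\le2),\qquad \mathcal E\big[(1-\|v\|^2)\,\ell^2\big]\ge0\quad(v\in\{a,b,c\},\ \deg\ell\le1). \tag{3}$$

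Its *mass* is $\mathcal E[1]$, and its *moment tensor* is $M(\mathcal E)=\mathcal E[a\otimes b\otimes c]$. Every finite measure on triples of unit vectors is a pseudo-measure. The conditions (3) are semidefinite constraints of size $\mathrm{poly}(n)$.

Throughout, fix a constant $\omega_0>\omega$ and an integer $q\ge 2$ such that $q\times q$ matrices can be multiplied by a rational bilinear algorithm with at most $q^{\omega_0}$ products. Hidden constants depend on $\omega_0$. Since $\omega<2.371339$ [ADV+25], we may take $\omega_0=2.3715$, for which $2\omega_0/3=1.581$.

---

**Algorithm 1** Overparameterized approximation of an order-3 tensor

**Require:** a nonzero tensor $T\in\mathbb R^{n\times n\times n}$ and an accuracy $\delta\in(0,1]$

1. Let $p$ be the least power of $q$ with $7p^{-3/4}\le\delta/2$.
2. Find a pseudo-measure $\mathcal E$ that minimizes $\|T-M(\mathcal E)\|_F+\frac\delta2\,\mathcal E[1]$ up to additive error $\xi=\delta\|T\|_F/(4n^3)$.
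3. Round $M(\mathcal E)$ to a sum $\widehat M$ of at most $6p^{\omega_0}$ rank-one terms, using Theorem 4.1.
4. Let $T_{\max}$ keep one entry of $T$ of largest magnitude and be zero elsewhere.
5. **Return** whichever of $\widehat M$ and $T_{\max}$ is closer to $T$.

---

We write $\|S\|_*$ for the nuclear norm of $S$. It is the least value of $\|\lambda\|_1$ over decompositions of $S$ of the form (1), with any number of terms.

**Theorem 2.1** (Additive-error approximation with subquadratic rank). *Algorithm 1 is deterministic and runs in time $\mathrm{poly}(n,1/\delta)$. It returns a sum $\widehat T$ of $k=O(\delta^{-4\omega_0/3})$ rank-one terms such that*

$$\|T-\widehat T\|_F\le\|T-S\|_F+\delta\|S\|_*\qquad\text{for every tensor } S. \tag{4}$$

*In particular, for $\varepsilon\in(0,1]$ and $\delta=\varepsilon/\sqrt r$, it uses $k=O((r/\varepsilon^2)^{2\omega_0/3})$ terms and satisfies (2) for every $T^*$ of the form (1).*

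The bound on $k$ does not depend on $n$. Here are three cases in which the additive term takes a familiar form. Let $A,B,C$ be the matrices with columns $a_i,b_i,c_i$.

**Corollary 2.2.** *Given $T$, $r$, $\varepsilon\in(0,1]$ and $K\ge1$, one can compute in polynomial time a sum $\widehat T$ of $O((K^2r/\varepsilon^2)^{1.581})$ rank-one terms with the following properties.*

1. *Let $\mathrm{OPT}_r^+$ be the Frobenius distance from $T$ to the set of sums of $r$ entrywise nonnegative rank-one tensors. Then $\|T-\widehat T\|_F\le \mathrm{OPT}^+_r+\varepsilon\|T\|_F$. This already holds for $K=1$.*
2. *If $\sigma_r(A)\ge1/K$ or $\sigma_r(B\odot C)\ge1/K$, then $\|T-\widehat T\|_F\le\|T-T^*\|_F+\varepsilon\|T^*\|_F$. The same holds with the modes permuted.*
3. *If $\|\lambda\|_2\le K\|T-T^*\|_F$, then $\|T-\widehat T\|_F\le(1+\varepsilon)\|T-T^*\|_F$.*

Part 3 gives relative error with subquadratic rank whenever the ratio of $\|\lambda\|_2$ to the noise is bounded. In part 1, the output terms need not be nonnegative.

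The next theorem makes no reference to a competing decomposition. Let $\|S\|_{\rm op}$ be the maximum of $\langle S,x\otimes y\otimes z\rangle$ over unit vectors $x,y,z$.

**Theorem 2.3** (Spectral-norm approximation). *Given any $T\in\mathbb R^{n\times n\times n}$ and $\delta\in(0,1]$, a deterministic algorithm finds, in time $\mathrm{poly}(n,1/\delta)$, a sum $\widehat T$ of $O(\delta^{-4\omega_0/3})$ rank-one terms with $\|T-\widehat T\|_{\rm op}\le\delta\|T\|_F$.*

Our lower bound uses the standard hardness conjecture for tensor PCA, in its asymmetric form. See [RM14, HKP+17, ZX18] for the model and for evidence.

**Conjecture** (Tensor PCA). *Let $G\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries, and let $a,b,c$ be independent uniform unit vectors. For every fixed $\theta>0$, no randomized polynomial-time test distinguishes $G$ from $G+n^{3/4-\theta}a\otimes b\otimes c$ with error probability $o(1)$.*

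**Theorem 2.4** (Conditional lower bound). *Assume the conjecture, and fix constants $\chi<4/3$ and $C_0\ge1$. No randomized algorithm running in time $\mathrm{poly}(n,r,1/\varepsilon)$ achieves (2) on every input, with probability at least $2/3$, using $k\le C_0\,r^\chi\varepsilon^{-C_0}$ terms.*

### 2.1 Notation and Preliminaries

We write $\odot$ for the Khatri–Rao product, $*$ for the entrywise product of vectors, and $\sigma_r$ for the $r$-th largest singular value. When convenient, we identify a tensor with its $n^2\times n$ flattening.

The matrix multiplication tensor is $\sum_{\alpha,\beta,\gamma\le p}e_{\alpha\beta}\otimes e_{\alpha\gamma}\otimes e_{\beta\gamma}$, where the $e_{\alpha\beta}$ form the standard basis of $\mathbb R^{p\times p}$. Let $p$ be a power of $q$. Tensor powers of the fixed algorithm give, in time $\mathrm{poly}(p)$, an identity

$$\sum_{\alpha,\beta,\gamma\le p}e_{\alpha\beta}\otimes e_{\alpha\gamma}\otimes e_{\beta\gamma}=\sum_{j\le p^{\omega_0}}L_j\otimes L'_j\otimes L''_j. \tag{5}$$

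We treat linear solves and eigendecompositions as exact polynomial-time operations, and we suppress polynomial dependence on the bit length of the input. Semidefinite programs are solved only approximately, and the proofs account for that error. Appendix A has the details.

## 3 Analysis of the Algorithm

We first explain the exponent on the diagonal tensor $T=\sum_{i\le r}e_i\otimes e_i\otimes e_i$. For independent random sign vectors $f,g,h\in\{\pm1\}^r$, the rank-one tensor

$$(f*g)\otimes(f*h)\otimes(g*h)$$

has expectation $T$. Its squared norm is $r^3$, whereas $\|T\|_F^2=r$. An average of $N$ independent copies therefore has relative squared error about $r^2/N$. This is another view of the quadratic count. On this tensor, the first ALS iterates in [ASV25] have a similar form, with Gaussian vectors in place of signs.

Now draw only $p$ copies of each of $f,g,h$, and average over all $p^3$ combinations. The terms are dependent, but Lemma 4.3 shows that for $p\le r$ the relative squared error is still $O(r^2/p^3)$. So $p=O(r^{2/3})$ suffices. By (5), the average has rank $O(r^{2\omega_0/3})$.

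This construction uses entrywise multiplication in the basis of components. In general the components are unknown and need not form a basis. We show that the fourth moments of a pseudo-measure can replace entrywise multiplication. The result is Theorem 4.1, which rounds any pseudo-measure with error at most $7p^{-3/4}\mathcal E[1]$. We now deduce the main theorem from it.

**Proof of Theorem 2.1.** We have $p\le q(14/\delta)^{4/3}$, which gives the bounds on $k$ and on the running time.

Fix $S$ and a decomposition attaining $\|S\|_*$, with signs absorbed so that the weights are nonnegative. Place a point mass of the corresponding weight at each triple of factors. This is a pseudo-measure with moment tensor $S$ and mass $\|S\|_*$. Theorem 4.1 and the near-optimality of $\mathcal E$ give

$$\|T-\widehat M\|_F\le\|T-M(\mathcal E)\|_F+\tfrac\delta2\mathcal E[1]\le\|T-S\|_F+\tfrac\delta2\|S\|_*+\xi.$$

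If $\|S\|_*\ge\|T\|_F/(2n^3)$, then $\xi\le\frac\delta2\|S\|_*$ and (4) follows. Otherwise, since $\|S\|_F\le\|S\|_*$,

$$\|T-S\|_F\ge\Big(1-\frac1{2n^3}\Big)\|T\|_F\ge\sqrt{1-n^{-3}}\,\|T\|_F\ge\|T-T_{\max}\|_F,$$

and (4) holds again. Finally, (2) follows from $\|T^*\|_*\le\|\lambda\|_1\le\sqrt r\,\|\lambda\|_2$. ∎

A least squares update cannot increase the error. So (2) also holds for every iterate of sequential ALS started from the output of Algorithm 1.

## 4 Rounding through Fast Matrix Multiplication

The main technical result is the following.

**Theorem 4.1** (Rounding). *Let $\mathcal E$ be a pseudo-measure and let $p$ be a power of $q$. In deterministic time $\mathrm{poly}(n,p)$ one can compute a sum $\widehat M$ of at most $6p^{\omega_0}$ rank-one tensors with*

$$\|M(\mathcal E)-\widehat M\|_F\le 7\,p^{-3/4}\,\mathcal E[1].$$

A *core* is a matrix $U=(U_{st})$ whose entries are vectors in $\mathbb R^n$. Put $\|U\|^2=\sum_{s,t}\|U_{st}\|^2$. The *triangle product* of three cores of matching sizes is

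$$\Delta(U,V,W)=\sum_{s,t,u}U_{st}\otimes V_{su}\otimes W_{tu}.$$

Call $U$ *$p$-spread* if $\|U\|\le1$ and, for all real vectors $h$ of the appropriate lengths,

$$\sum_s\Big\|\sum_t h_tU_{st}\Big\|^2\le\frac{\|h\|^2}p,\qquad \sum_t\Big\|\sum_s h_sU_{st}\Big\|^2\le\frac{\|h\|^2}p. \tag{6}$$

The proof has three steps. The first uses ridge regression of $c$ on $a\otimes b$ to approximate the moment tensor by a triangle product of large cores.

**Lemma 4.2** (Triangle representation). *Let $\mathcal E$ be a pseudo-measure of mass one with $\mathcal E[aa^\top]\preceq I/p$ and $\mathcal E[bb^\top]\preceq I/p$. For any $\tau>0$ one can compute cores $U,V,W$, with at most $2n^2$ rows and columns, such that $U$ and $V$ are $p$-spread and*

$$\|W\|^2\le\frac1{2\tau},\qquad \|M(\mathcal E)-\Delta(U,V,W)\|_F^2\le\frac\tau2.$$

The second step shrinks the cores to size $p\times p$. Let $(f_\alpha)_{\alpha\le p}$, $(g_\beta)_{\beta\le p}$ and $(h_\gamma)_{\gamma\le p}$ be three independent families of random sign vectors. Within each family, the signs are uniform and four-wise independent. Define

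$$\widetilde U_{\alpha\beta}=\frac1p\sum_{s,t}f_\alpha(s)g_\beta(t)U_{st},\quad \widetilde V_{\alpha\gamma}=\frac1p\sum_{s,u}f_\alpha(s)h_\gamma(u)V_{su},\quad \widetilde W_{\beta\gamma}=\frac1p\sum_{t,u}g_\beta(t)h_\gamma(u)W_{tu}.$$

**Lemma 4.3** (Sketching a triangle). *If $U$ and $V$ are $p$-spread, then $\Delta(\widetilde U,\widetilde V,\widetilde W)$ has expectation $\Delta(U,V,W)$, and*

$$\mathbb E\,\big\|\Delta(\widetilde U,\widetilde V,\widetilde W)-\Delta(U,V,W)\big\|_F^2\le\frac{26\,\|W\|^2}{p^3}.$$

Thus $3p$ random vectors reduce the variance by a factor of order $p^3$. No assumption on $W$ is needed. Both lemmas are proved in Appendix B. The third step applies (5).

**Lemma 4.4** (Rank of a triangle). *If $p$ is a power of $q$, the triangle product of three $p\times p$ cores can be written in time $\mathrm{poly}(n,p)$ as a sum of at most $p^{\omega_0}$ rank-one tensors.*

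*Proof.* Apply the linear maps $e_{\alpha\beta}\mapsto U_{\alpha\beta}$, $e_{\alpha\gamma}\mapsto V_{\alpha\gamma}$ and $e_{\beta\gamma}\mapsto W_{\beta\gamma}$ to the three modes of (5). ∎

**Proof of Theorem 4.1.** If the mass is zero, then $M(\mathcal E)=0$ by Fact A.2. Otherwise rescale so that the mass is one.

*Two modes with small second moments.* Suppose first that $\mathcal E$ satisfies the hypothesis of Lemma 4.2. Apply that lemma with $\tau=5p^{-3/2}$, and then apply Lemma 4.3. Adding the squared bias and the variance gives

$$\mathbb E\,\|M(\mathcal E)-\Delta(\widetilde U,\widetilde V,\widetilde W)\|_F^2\le\frac\tau2+\frac{13}{\tau p^3}=5.1\,p^{-3/2}. \tag{7}$$

For every $N$ there is an explicit sample space of size $\mathrm{poly}(N)$ for $N$ uniform four-wise independent signs [ABI86]. We enumerate the product of three such spaces and keep the outcome closest to $M(\mathcal E)$. Its squared error is at most the right side of (7). Lemma 4.4 writes it with at most $p^{\omega_0}$ terms.

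*The general case.* For $v\in\{a,b,c\}$, the matrix $\mathcal E[vv^\top]$ is positive semidefinite with trace at most one. Let $P_v$ project onto its top $\min(p,n)$ eigenvectors. Put $v_0=P_vv$ and $v_1=v-v_0$. Then $\mathcal E[v_1v_1^\top]\preceq I/p$. By multilinearity,

$$\begin{aligned}M(\mathcal E)={}&\mathcal E[a_0\otimes b_0\otimes c]+\mathcal E[a_1\otimes b_0\otimes c_0]+\mathcal E[a_0\otimes b_1\otimes c_0]\\&+\mathcal E[a_1\otimes b_1\otimes c]+\mathcal E[a_1\otimes b_0\otimes c_1]+\mathcal E[a_0\otimes b_1\otimes c_1].\end{aligned}$$

Each tensor in the first line has two modes confined to known subspaces of dimension at most $p$. Expanding in bases of these subspaces writes it exactly with at most $p^2$ terms.

By Fact A.1, each tensor in the second line is the moment tensor of a pseudo-measure of mass one. After a permutation of the modes, that pseudo-measure satisfies the hypothesis of Lemma 4.2. The first case therefore applies to it.

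In total we use at most $3p^2+3p^{\omega_0}\le6p^{\omega_0}$ terms. The error is at most $3\sqrt{5.1}\,p^{-3/4}<7p^{-3/4}$. ∎

## 5 Conclusion

Quadratic overparameterization is not needed for polynomial-time additive-error approximation of third-order tensors. Under the tensor PCA conjecture, the best exponent for guarantee (2), with polynomial dependence on $1/\varepsilon$, lies between $4/3$ and $2\omega/3$.

Two questions remain. Can the exponent $4/3$ be reached without proving $\omega=2$? And can the semidefinite program be replaced by a few steps of an iterative method? The columns of our factor matrices are strongly dependent by design, which suggests studying ALS from correlated initializations.

# A More Preliminaries

Let $H$ be a matrix and $v\in\{a,b,c\}$. Applying (3) to each coordinate of $Hv$ gives

$$\mathcal E\big[\|v\|^2\|Hv\|^2\big]\le\mathcal E\big[\|Hv\|^2\big]. \tag{8}$$

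In particular, $\mathcal E[\|v\|^4]\le\mathcal E[\|v\|^2]\le\mathcal E[1]$.

**Fact A.1.** *If $\mathcal E$ is a pseudo-measure and $P,P',P''$ are orthogonal projections, then $f\mapsto\mathcal E[f(Pa,P'b,P''c)]$ is a pseudo-measure of the same mass.*

*Proof.* The substitution does not increase degrees, so the first condition in (3) is preserved. For the second, write

$$(1-\|Pa\|^2)\ell^2=(1-\|a\|^2)\ell^2+\|(I-P)a\|^2\ell^2.$$

The last term is a sum of squares of polynomials of degree at most two. The same argument applies to $b$ and $c$. ∎

**Fact A.2.** *Every monomial $m$ of degree at most four satisfies $|\mathcal E[m]|\le\mathcal E[1]$.*

*Proof.* For a coordinate $v_i$ and $\deg\ell\le1$, (3) gives $\mathcal E[v_i^2\ell^2]\le\mathcal E[\|v\|^2\ell^2]\le\mathcal E[\ell^2]$. Hence $\mathcal E[m_1^2]\le\mathcal E[1]$ for every monomial $m_1$ of degree at most two. Write $m=m_1m_2$ with two such monomials, and apply Cauchy–Schwarz to the positive semidefinite form $(f,g)\mapsto\mathcal E[fg]$. ∎

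**Solving the relaxations.** Normalize the input tensor to have norm at most one. Each of our objectives is the sum of a nonnegative convex error term and a penalty $\eta\,\mathcal E[1]$. Comparison with $\mathcal E=0$ shows that the extra constraint $\mathcal E[1]\le2/\eta$ does not change the optimum. By Fact A.2, the feasible region is then polynomially bounded.

The region also contains a ball of inverse-polynomial radius. Indeed, take the uniform probability measure on the cube $[-(2n)^{-1/2},(2n)^{-1/2}]^{3n}$. There $1-\|v\|^2\ge1/2$, and expansion in Legendre polynomials shows that the quadratic forms in (3) have least eigenvalue at least $1/\mathrm{poly}(n)$. The ellipsoid method [GLS88] therefore finds a feasible point within $\xi$ of the optimum in time $\mathrm{poly}(n,\log(1/\eta),\log(1/\xi))$.

The rounding needs no eigenvalue gap. It uses only the bound $\mathcal E[v_1v_1^\top]\preceq I/p$, and the $(p+1)$-st eigenvalue is at most $1/(p+1)$. The only matrix it inverts has least eigenvalue at least $5p^{-3/2}$.

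# B Analysis and Proofs

## B.1 The triangle representation

**Proof of Lemma 4.2.** View $M=M(\mathcal E)$ as the $n^2\times n$ matrix $\mathcal E[(a\otimes b)c^\top]$. Define

$$\Gamma=\mathcal E[(a\otimes b)(a\otimes b)^\top]\succeq0,\qquad W=(\Gamma+\tau I)^{-1}M.$$

The rows of $W$ are indexed by pairs $(t,u)\in[n]^2$. We take the core entry $W_{tu}\in\mathbb R^n$ to be the corresponding row.

*The norm and error bounds.* The polynomial $\|c-W^\top(a\otimes b)\|^2$ is a sum of squares of polynomials of degree at most two. Using $M=\Gamma W+\tau W$, we get

$$\begin{aligned}0\le\mathcal E\big[\|c-W^\top(a\otimes b)\|^2\big]&=\mathcal E[\|c\|^2]-2\langle W,M\rangle+\langle W,\Gamma W\rangle\\&=\mathcal E[\|c\|^2]-\langle W,\Gamma W\rangle-2\tau\|W\|^2.\end{aligned}$$

Since $\mathcal E[\|c\|^2]\le1$ and $\Gamma\succeq0$, this gives $\|W\|^2\le1/(2\tau)$. Consequently,

$$\|M-\Gamma W\|_F^2=\tau^2\|W\|^2\le\tau/2.$$

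*Writing $\Gamma W$ as a triangle product.* Let $\phi$ be the vector of the $2n^2$ entries of $aa^\top$ and $bb^\top$. The matrix $\mathcal E[\phi\phi^\top]$ is positive semidefinite, so we can write it as $\sum_{s\le2n^2}\phi_s\phi_s^\top$. Read each $\phi_s$ as a pair of $n\times n$ matrices $(U_s,V_s)$. Then every quadratic form $Q$ in the entries of two matrices satisfies

$$\sum_sQ(U_s,V_s)=\mathcal E[Q(aa^\top,bb^\top)]. \tag{9}$$

Let $U_{st}$ be column $t$ of $U_s$, and let $V_{su}$ be column $u$ of $V_s$. By (9),

$$\Gamma_{(i,j),(t,u)}=\mathcal E[a_ia_t\,b_jb_u]=\sum_sU_s(i,t)\,V_s(j,u).$$

Multiplying by $W_{tu}$ and summing over $t,u$ gives $\Gamma W=\Delta(U,V,W)$.

*The cores are spread.* By (9), $\|U\|^2=\mathcal E[\|a\|^4]\le1$. For $h\in\mathbb R^n$, (9) and (8) give

$$\sum_s\|U_sh\|^2=\mathcal E\big[\|a\|^2\langle a,h\rangle^2\big]\le\mathcal E\big[\langle a,h\rangle^2\big]\le\|h\|^2/p.$$

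This is the first inequality in (6).

For the second, let $H\in\mathbb R^{n\times n}$. By Lagrange's identity, $\|a\|^2\|Ha\|^2-\langle a,Ha\rangle^2$ is a sum of squares of quadratic forms. Hence

$$\sum_s\langle U_s,H\rangle^2=\mathcal E\big[\langle a,Ha\rangle^2\big]\le\mathcal E\big[\|a\|^2\|Ha\|^2\big]\le\mathcal E\big[\|Ha\|^2\big]\le\|H\|_F^2/p.$$

So the map $H\mapsto(\langle U_s,H\rangle)_s$ has squared operator norm at most $1/p$. Its adjoint $h\mapsto\sum_sh_sU_s$ has the same norm, which is the second inequality in (6). The argument for $V$ is identical. ∎

## B.2 Sketching a triangle

**Proof of Lemma 4.3.** Put

$$F^{(1)}=\frac1p\sum_\alpha f_\alpha f_\alpha^\top,\qquad F^{(2)}=\frac1p\sum_\beta g_\beta g_\beta^\top,\qquad F^{(3)}=\frac1p\sum_\gamma h_\gamma h_\gamma^\top.$$

Expanding the definitions gives

$$\Delta(\widetilde U,\widetilde V,\widetilde W)=\sum_{s,s',t,t',u,u'}F^{(1)}_{ss'}F^{(2)}_{tt'}F^{(3)}_{uu'}\;U_{st}\otimes V_{s'u}\otimes W_{t'u'}. \tag{10}$$

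We call the index pairs $(s,s')$, $(t,t')$ and $(u,u')$ edges $1$, $2$ and $3$. They join $U$ to $V$, $U$ to $W$, and $V$ to $W$, respectively.

*One edge.* Write $F^{(e)}=I+D^{(e)}$. Each $D=D^{(e)}$ is symmetric with zero diagonal. By four-wise independence, its entries above the diagonal are uncorrelated, with mean zero and variance $1/p$. So for any fixed vectors $\Psi_{ss'}$ in a Euclidean space,

$$\mathbb E\Big\|\sum_{s,s'}D_{ss'}\Psi_{ss'}\Big\|^2=\frac1p\sum_{s<s'}\|\Psi_{ss'}+\Psi_{s's}\|^2\le\frac2p\sum_{s,s'}\|\Psi_{ss'}\|^2. \tag{11}$$

*Expansion over sets of edges.* For $J\subseteq\{1,2,3\}$, let $\Delta_J$ be the sum (10) with $F^{(e)}$ replaced by $D^{(e)}$ for $e\in J$, and by $I$ for $e\notin J$. Then (10) equals $\sum_J\Delta_J$, and $\Delta_\emptyset=\Delta(U,V,W)$.

The three matrices $D^{(e)}$ are independent and centered. Hence $\mathbb E\Delta_J=0$ for $J\neq\emptyset$, and $\mathbb E\langle\Delta_J,\Delta_{J'}\rangle=0$ for $J\ne J'$. This proves the claim about the expectation, and it shows that the variance is $\sum_{J\ne\emptyset}\mathbb E\|\Delta_J\|_F^2$.

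Let $N_J$ be the array obtained from $(U_{st}\otimes V_{s'u}\otimes W_{t'u'})$ as follows. On each edge outside $J$, set the two indices equal and sum over them. On each edge in $J$, leave both indices free. Applying (11) once for each edge of $J$, conditionally on the others, gives

$$\mathbb E\|\Delta_J\|_F^2\le(2/p)^{|J|}\,\|N_J\|_F^2. \tag{12}$$

*Bounding $N_J$.* We claim that

$$\|N_J\|_F^2\le p^{|J|-3}\|W\|^2\qquad\text{for }J\ne\emptyset. \tag{13}$$

Consider attaching a $p$-spread core to an arbitrary array. If no index is contracted, the squared norm is multiplied by that of the core, which is at most $1$. If exactly one index is contracted, the squared norm is multiplied by at most $1/p$. To see this, apply (6) to each fiber of the array along that index.

We build $N_J$ by starting from $W$ and attaching $U$ and $V$. If edge $3$ is in $J$, attach $U$ first. Then $U$ can be contracted only along edge $2$, and $V$ only along edge $1$. If edge $2$ is in $J$, attach $V$ first and argue symmetrically. If $J=\{1\}$, attach $U$ along edge $2$ and $V$ along edge $3$. In every case each attachment contracts at most one edge, and $3-|J|$ edges are contracted in total. This proves (13).

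By (12) and (13), the variance is at most

$$p^{-3}\|W\|^2\sum_{J\ne\emptyset}2^{|J|}=26\,p^{-3}\|W\|^2.\qquad∎$$

## B.3 Consequences

**Proof of Corollary 2.2.** Apply Theorem 2.1 with $\varepsilon/K$ in place of $\varepsilon$.

For part 1, nonnegative rank-one terms have nonnegative inner products, so $\|\lambda\|_2\le\|T^*\|_F$. This bound also shows that the sums of $r$ such terms form a closed cone. A closest point $T^*$ of the cone is optimal under rescaling, so $\langle T-T^*,T^*\rangle=0$. Thus $\|\lambda\|_2\le\|T^*\|_F\le\|T\|_F$.

For part 2, both $A$ and $B\odot C$ have unit columns. Therefore

$$\|T^*\|_F=\|A\,\mathrm{diag}(\lambda)(B\odot C)^\top\|_F\ge\max\{\sigma_r(A),\sigma_r(B\odot C)\}\,\|\lambda\|_2\ge\|\lambda\|_2/K.$$

Part 3 is immediate from (2). ∎

For the spectral norm, we repeatedly apply the following lemma to its own rounding error.

**Lemma B.1.** *Given $R$ with $\|R\|_F\le\rho$ and $\eta\in(0,1]$, one can compute in time $\mathrm{poly}(n,1/\eta)$ a splitting $R=\widehat M+N+R'$. Here $\widehat M$ is a sum of $O(\eta^{-4\omega_0/3})$ rank-one terms, $\|N\|_{\rm op}\le2\eta\rho$, and $\|R'\|_F\le\rho/4$.*

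*Proof.* Rescale so that $\rho=1$. Find a pseudo-measure $\mathcal E$ that minimizes

$$\tfrac12\|R-M(\mathcal E)\|_F^2+\eta\,\mathcal E[1]$$

to within $\eta^2/2$. Put $N=R-M(\mathcal E)$. Comparison with the zero functional gives $\mathcal E[1]\le1/\eta$.

Add a point mass of weight $t\ge0$ at a triple attaining $\|N\|_{\rm op}$. This changes the objective by $t^2/2-t(\|N\|_{\rm op}-\eta)$, and near-optimality says that the change is at least $-\eta^2/2$. Taking $t=\eta$ gives $\|N\|_{\rm op}\le2\eta$.

Now apply Theorem 4.1 with the least power $p$ of $q$ for which $7p^{-3/4}\le\eta/4$. The remainder $R'=M(\mathcal E)-\widehat M$ has norm at most $1/4$. ∎

**Proof of Theorem 2.3.** Assume $\|T\|_F=1$, and let $m$ be the least integer with $4^{-m}\le\delta/2$. Start from $R_0=T$. For $j=0,\dots,m-1$, apply Lemma B.1 with $\rho_j=4^{-j}$ and $\eta_j=2^j\delta/8$ to obtain

$$R_j=\widehat M_j+N_j+R_{j+1}.$$

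The condition $\eta_j\le1$ holds because $2^{m-1}<\sqrt{2/\delta}$. For $\widehat T=\sum_j\widehat M_j$,

$$\|T-\widehat T\|_{\rm op}\le\sum_{j<m}2\eta_j\rho_j+4^{-m}\le\frac\delta2+\frac\delta2.$$

The bounds on the numbers of terms decrease geometrically in $j$, so their sum is $O(\delta^{-4\omega_0/3})$. ∎

# C Limits on Further Improvement

We need a standard bound on the correlation of Gaussian noise with low-rank tensors. We include a proof because the factors are not assumed to be bounded.

**Lemma C.1.** *Let $G\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries, and let $1\le m\le n^2$. With probability $1-o(1)$, every tensor $E$ of rank at most $m$ satisfies $\langle G,E\rangle\le O(\sqrt{mn\log n})\,\|E\|_F$.*

*Proof.* We use the sign-pattern bound [War68, Alo95]: if $N\ge v$, then $N$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edN/v)^v$ patterns in $\{-,0,+\}^N$.

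The entries of $E$ are cubic polynomials in $v=3mn$ variables. Apply the bound to the polynomials $E_{ijl}-tn^{-3}$, for all entries and all integers $|t|\le n^3$. There are $n^{O(mn)}$ patterns. Two tensors of norm one with the same pattern differ by at most $n^{-3}$ in each entry, and so by at most $n^{-3/2}$ in Frobenius norm.

Choose one representative for each pattern realized by a unit-norm tensor of rank at most $m$. With probability $1-o(1)$, a Gaussian union bound shows that all representatives have inner product $O(\sqrt{mn\log n})$ with $G$, and also $\|G\|_F\le2n^{3/2}$. Passing from a unit-norm tensor to its representative then changes the inner product by at most $2$. ∎

## C.1 The conditional lower bound

**Proof of Theorem 2.4.** Suppose such an algorithm exists. By running it $n$ times and keeping the closest output with the allowed number of terms, we may assume that it succeeds with probability $1-o(1)$. For a small constant $\theta>0$, set

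$$\sigma=n^{3/4-\theta}/\sqrt2,\qquad r=\lceil n^{3/2+2\theta}\rceil,\qquad\varepsilon=n^{-5\theta}.$$

Since $3\chi/2<2$, we can fix $\theta$ so small that $k+r\le n^{2-6\theta}$ for all large $n$.

*The test.* Let $Y$ be the tensor PCA input, and write $S_1=a\otimes b\otimes c$ for its spike when one is present. Draw an independent Gaussian tensor $G'$ and form

$$Y_1=(Y+G')/\sqrt2,\qquad Y_2=(Y-G')/\sqrt2.$$

These have independent standard Gaussian noise tensors $G_1$ and $G_2$. In the planted case, each contains the spike $\sigma S_1$.

Draw $S_2,\dots,S_r$ independently from the distribution of $S_1$. Run the algorithm on $T=Y_1+\sigma\sum_{i\ge2}S_i$, and put $D=\widehat T-\sigma\sum_{i\ge2}S_i$. Declare that a spike is present if

$$\langle D,Y_2\rangle>n^{\theta/4}\|D\|_F.$$

*The null case.* Here $Y_2$ is Gaussian and independent of $D$. So the test errs with probability $o(1)$.

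*The planted case.* Now $T=T^*+G_1$ with $T^*=\sigma\sum_{i\le r}S_i$, and $\|\lambda\|_2=\sigma\sqrt r=O(n^{3/2})$. The tensor $E=\widehat T-T^*$ has rank at most $k+r$. All the following estimates hold with probability $1-o(1)$.

Guarantee (2) says that $\|G_1-E\|_F\le\|G_1\|_F+\varepsilon\sigma\sqrt r$. Squaring, and using $\|G_1\|_F\le2n^{3/2}$, gives

$$\|E\|_F^2\le2\langle G_1,E\rangle+O(n^{3-5\theta}).$$

By Lemma C.1,

$$\|E\|_F^2=O\big((k+r)n\log n+n^{3-5\theta}\big)=O(n^{3-5\theta}).$$

Concentration on the sphere gives $|\langle S_i,S_j\rangle|=O((\log n/n)^{3/2})$ for all $i\ne j$. Gershgorin's theorem for the Gram matrix of the $S_i$ then gives

$$\frac1r\sum_{i\le r}\langle E,S_i\rangle^2\le\Big(\frac1r+O\big((\log n/n)^{3/2}\big)\Big)\|E\|_F^2=O\big(n^{3/2-5\theta}\log^{3/2}n\big)=o(\sigma^2).$$

So only an $o(1)$ fraction of the indices have $|\langle E,S_i\rangle|>\sigma/2$. The algorithm sees only $T$, so the variables $\langle E,S_i\rangle$ are exchangeable. Hence $|\langle E,S_1\rangle|\le\sigma/2$ with probability $1-o(1)$.

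Since $D=E+\sigma S_1$, we have $\langle D,S_1\rangle\ge\sigma/2$ and $\|D\|_F=O(n^{3/2-5\theta/2})$. Therefore

$$\frac{\langle D,Y_2\rangle}{\|D\|_F}\ge\frac{\sigma^2}{2\|D\|_F}+\frac{\langle D,G_2\rangle}{\|D\|_F}.$$

The first term is $\Omega(n^{\theta/2})$. The second is a standard Gaussian, because $G_2$ is independent of $D$. The test detects the spike with probability $1-o(1)$, which contradicts the conjecture. ∎

## C.2 The dependence on the weights

Removing $\|\lambda\|_2$ from (2) would have a consequence in algebraic complexity. Fix $c\in(0,1)$. Suppose a polynomial-time algorithm approximated every tensor $T$ of rank at most $r$ to error $\|T\|_F/2$ with $O(r^{2-c})$ terms.

Take $r=\lfloor n^{1+c/2}\rfloor$. The output then has $O(n^{2-c^2/2})$ terms. By Lemma C.1, a Gaussian tensor has no such approximation, with probability $1-o(1)$. Running the algorithm and checking its output would give an efficient test that accepts every tensor of rank at most $n^{1+c/2}$ and rejects a Gaussian tensor with high probability.

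We know of no such test. Methods based on the rank of a linear flattening cannot certify more than linear tensor rank [EGOW18]. This is an obstacle to current techniques, and we do not claim that it is an impossibility result.
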